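\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Hb}{\mathsf{H}_b}

\title{How Much to Split:\\ The Impact of Disparate Treatment with Many Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
When a sensitive attribute takes many values, one must decide how many classifiers to deploy. We consider $k$ groups with arbitrary unlabeled distributions and with labeling functions in a class $\cH$. We study the worst-case cross entropy of serving them with $k^{1-\rho}$ classifiers, that is, of withholding a fraction $\rho$ of the bits of the attribute. Exactly three behaviors occur. If the VC dimension is infinite, withholding one bit already costs a constant. If the Littlestone dimension is finite, a constant fraction of the bits can be withheld at vanishing cost. For every other class the cost is $\Theta(\rho)$. The main step is a packing theorem for tasks with different distributions: in VC dimension $d$, any $r^{O(d/\epsilon)}$ groups include $r$ that can share a classifier with loss $\epsilon$. For linear labeling functions on $\R^d$ we find the trade-off exactly. The number of classifiers needed for loss $\epsilon$ is $k^{\alpha+o(1)}$, where $1/\alpha=\int_0^{1/(1-\epsilon)}d^{-\lfloor t\rfloor}\,dt$. This many can be needed even when every two groups have nearly disjoint distributions. Finally, we show that trained classifiers can be merged without any data, with a guarantee for each individual.
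\end{abstract}

\section{Introduction}

A model exhibits \emph{disparate treatment} \cite{BS} if people with the same features can receive different decisions because of a sensitive attribute. In some domains, such as medicine, this may be permitted when it improves accuracy. Wang, Hsu, Diaz, and Calmon \cite{WHDC} measured the improvement for a binary attribute. They compared one \emph{group-blind} classifier with two \emph{split} classifiers and called the gap in worst-group loss the \emph{benefit-of-splitting}. Their bounds give a taxonomy. The benefit is large when the groups have similar unlabeled distributions and different labeling functions, and it is small when the distributions are nearly disjoint or the labeling functions nearly agree.

Sensitive attributes are seldom binary, and crossing several of them produces exponentially many groups \cite{KNRW}. With $k$ groups there is a range of options between blindness and full splitting. One can merge the groups into $M$ blocks and deploy one classifier per block, so that the model sees only $\log M$ of the $\log k$ bits of the attribute. The two-group taxonomy suggests that $M$ can be small. Overlapping groups can be clustered, since a class of finite VC dimension has a small cover under any one distribution. Groups that do not overlap can be served by gluing their labeling functions together. However, a classical argument from communication complexity shows that $M$ must grow polynomially with $k$ even for thresholds. To our knowledge, it was not known whether finite VC dimension permits any substantial saving over $M=k$.

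We therefore ask two questions:
\begin{enumerate}[label=(\roman*)]
\item For which classes of labeling functions can groups always be merged with little harm to any of them?
\item When merging is possible, how many classifiers must remain?
\end{enumerate}

In Section~\ref{sec:tax} we answer the first question for every binary class. Let $\rho=1-\log M/\log k$ be the fraction of bits withheld, and let $M\le k/2$. The worst-case loss is at least $1/2$ if the VC dimension is infinite. It vanishes for fixed $\rho<1/\lambda$ if the Littlestone dimension is $\lambda<\infty$. In all remaining cases it lies between $\rho/2$ and $O(d\rho)$, where $d$ is the VC dimension (Theorem~\ref{thm:tri}). The upper bound comes from a merging theorem (Theorem~\ref{thm:merge}). In particular, a VC class admits only $2^{O(d/\epsilon)}$ tasks whose pairwise benefits-of-splitting all exceed $\epsilon$, however their distributions are chosen.

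In Section~\ref{sec:lin} we answer the second question exactly, at the level of exponents, for linear labeling functions in every dimension and at every loss level (Theorem~\ref{thm:lin}). In dimension at least two, the exponent has infinitely many phase transitions. The lower bound persists when all pairwise benefits-of-splitting tend to zero (Proposition~\ref{prop:pair}). In Section~\ref{sec:prac} we apply the upper bounds to classifiers trained on finite samples, with no assumption on the data (Corollary~\ref{cor:free}).

Our proofs use Haussler's packing lemma \cite{Hau} and Matou\v{s}ek's partition theorem \cite{Mat}. The extremal step in the merging theorem is in the spirit of the spreadness argument for sunflowers \cite{ALWZ}. The upper bound for linear functions uses random binning \cite{SW}, and the lower bound uses the collision count from Kaufman's proof of Marstrand's projection theorem \cite{Kau}.

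The remainder of this section covers earlier work and notation. Section~\ref{sec:def} defines the quantities we study, and Section~\ref{sec:conc} lists open problems. Proofs are in the appendices.

\subsection{Related Work}

\paragraph{Fair and personalized ML.}
Dwork et al.\ \cite{DIKL} train decoupled classifiers, and Ustun et al.\ \cite{ULP} choose which groups to decouple by growing a tree over the attributes. Deng and Qiao \cite{DQ} bound the sample complexity of learning many groups under the assumption that a few classifiers serve all of them. We ask how many classifiers are needed when nothing is assumed about how the groups are related. Our starting point is the information-theoretic setting of \cite{WHDC}.

\paragraph{Communication complexity.}
A merging scheme is a one-way protocol in which one party knows the group and the other knows the features. If all groups have the same unlabeled distribution, covering arguments give a bound on $M$ that is independent of $k$ \cite{KNR,Hau}; see also \cite{HJLOS}. Jain and Zhang \cite{JZ} allow the group $S$ and the features $X$ to be dependent. For average error $\epsilon$ they obtain $\log M=O\big(d\,\epsilon^{-1}\log(1/\epsilon)\,(1+I(S;X)/\epsilon)\big)$. This exceeds the trivial bound $\log k$ when the features reveal enough about the group, whereas our upper bounds hold for every joint distribution. The lower bound $\rho/2$ in Theorem~\ref{thm:tri} is the augmented-index argument \cite{MNSW}, which Feldman and Xiao \cite{FX} tied to the Littlestone dimension. The bound for infinite VC dimension is also standard. We include both for completeness.

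\paragraph{Privacy and stability.}
A random list of classifiers of bounded size can serve any given realizable distribution exactly when the class is learnable with pure differential privacy \cite{BNS}. This excludes thresholds and even some classes of Littlestone dimension two \cite{FX}. Alon et al.\ \cite{AMSY} show that the largest family of pairwise contradicting datasets of size $m$ is polynomial in $m$ if the Littlestone dimension is finite, and has size $2^m$ otherwise. The VC dimension does not enter their dichotomy. It becomes decisive for distributions of unbounded support, where finiteness is itself the issue. Our proof for finite Littlestone dimension begins with a descent similar to those in \cite{AMSY,MS}.

\subsection{Notation and Definitions}

Logarithms are in base two, $[k]=\{1,\dots,k\}$, and $(a)_+=\max\{a,0\}$. Group $s\in[k]$ has an \emph{unlabeled distribution} $P_s$ on $\cX$ and a measurable \emph{labeling function} $y_s:\cX\to[0,1]$. A classifier is any measurable $h:\cX\to[0,1]$. Its loss on group $s$ is
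\[
L_s(h)=\E_{X\sim P_s}\big[\mathrm{D}_{\mathsf{KL}}(y_s(X)\,\|\,h(X))\big],
\]
where the divergence is between Bernoulli distributions. For binary $y_s$ this is the cross entropy. The constant classifier $1/2$ always has loss at most $1$.

We use two standard facts. Any prediction of a bit $Y$ from a random variable $U$ has expected cross entropy at least $H(Y\mid U)$. The binary entropy satisfies
\begin{equation}\label{eq:hb}
\Hb(p)\ge 4p(1-p)\ge 2\min\{p,1-p\}.
\end{equation}

The \emph{pseudo-dimension} of a class $\cH$ is the VC dimension of $\{(x,u)\mapsto\I[u<y(x)]:y\in\cH\}$ on $\cX\times[0,1]$. For binary classes it equals the VC dimension. A complete binary tree whose internal nodes carry points of $\cX$ is \emph{shattered} by a binary class if, for every root-to-leaf path, some member of the class labels each point on the path by the direction taken there. The \emph{Littlestone dimension} is the supremum of the depths of shattered trees. It equals the optimal mistake bound in online learning \cite{Lit}.

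We recall two results.

\begin{lem}[Haussler \cite{Hau}]\label{lem:hau}
Let $\cH$ be a binary class of VC dimension at most $d$, let $P$ be a distribution, and let $\gamma\in(0,1]$. A subset of $\cH$ whose members pairwise disagree with $P$-probability at least $\gamma$ has size at most $e(d+1)(2e/\gamma)^d$.
\end{lem}

\begin{lem}[Matou\v{s}ek \cite{Mat}]\label{lem:mat}
For each $d\ge1$ there is $C_d\ge1$ with the following property. For integers $2\le\sigma<N$, any $N$ points in $\R^d$ can be partitioned into classes with sizes in $[\sigma,2\sigma)$ so that, for every hyperplane, at most $C_d(N/\sigma)^{1-1/d}$ classes have points strictly on both sides of it.
\end{lem}

For $d=1$, Lemma~\ref{lem:mat} follows by sorting the points.

\section{The Benefit-of-Splitting with Many Groups}\label{sec:def}

Full splitting has zero loss, since group $s$ can use $y_s$. The benefit of full splitting over $M$ classifiers is therefore the loss of the best $M$ classifiers.

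\begin{defn}
The \emph{worst-case benefit-of-splitting} of $\cH$ is
\[
\cE_{\cH}(k,M)=\sup_{P_1,\dots,P_k}\ \sup_{y_1,\dots,y_k\in\cH}\ \inf_{h_1,\dots,h_M}\ \max_{s\in[k]}\ \min_{i\in[M]}L_s(h_i).
\]
The \emph{splitting number} $M_{\cH}(k,\epsilon)$ is the least $M$ with $\cE_{\cH}(k,M)\le\epsilon$. A set of groups is \emph{$\epsilon$-mergeable} if one classifier has loss at most $\epsilon$ on each of them.
\end{defn}

For $k=2$ and $M=1$, the expression inside the suprema is the KL-benefit-of-splitting of \cite{WHDC}. As in that definition, the deployed classifiers are unrestricted. This makes our lower bounds apply to every model architecture. It is also necessary for the upper bounds: if $y_s(x)=\I[x\ge s]$ and $P_s$ is uniform on $\{s-\frac12,s\}$, no threshold is accurate on two groups.

\begin{rem}\label{rem:l1}
For binary $\cH$, let $\cE^1_\cH$ be the same quantity for the $\ell_1$ loss $\E|h(X)-y_s(X)|$. Then $\cE^1_\cH\le\cE_\cH\le\Hb(\cE^1_\cH)$. The first inequality follows from $z\le-\log(1-z)$. For the second, if $h$ has $\ell_1$ loss at most $\eta\le\frac12$, then by convexity $\eta+(1-2\eta)h$ has cross entropy at most $\Hb(\eta)$. Hence the three regimes below also occur for the $\ell_1$ loss, with the middle rate determined up to a factor of order $\log(2/\rho)$.
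\end{rem}

\section{A Taxonomy of Splitting for Many Groups}\label{sec:tax}

We first show that every large population over a VC class contains many groups that can be merged.

\begin{thm}\label{thm:merge}
Let $\cH$ have pseudo-dimension at most $d$, where $d\ge1$. Let $\epsilon\in(0,1]$ and let $r\ge2$ be an integer. Among any $k\ge r^{1600d/\epsilon}$ groups with labeling functions in $\cH$ and arbitrary unlabeled distributions, some $r$ are $\epsilon$-mergeable.
\end{thm}
\begin{proof}
See Appendix~\ref{app:merge}.
\end{proof}

\begin{rem}
The proof alternates between the two factors of the two-group taxonomy. As long as many groups have some mass in common, we pass to a subfamily whose labeling functions agree on that mass and set it aside. This can happen only $O(1/\epsilon)$ times. Afterwards the remaining mass of a typical group lies where that group is unusually dense, so it can be recognized from the features. Applying Lemma~\ref{lem:hau} at full accuracy in every round would lose a factor $\log(1/\epsilon)$ in the exponent. We avoid this by refining the accumulated mass on the schedule of a binary counter.
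\end{rem}

Theorem~\ref{thm:merge} is the main ingredient of the following classification.

\begin{thm}\label{thm:tri}
Let $\cH$ be a binary class, let $1\le M\le k/2$, and write $M=k^{1-\rho}$.
\begin{enumerate}[label=(\roman*)]
\item If the VC dimension of $\cH$ is infinite, then $\cE_\cH(k,M)\ge1-M/k\ge\frac12$.
\item If the VC dimension is $d<\infty$ and the Littlestone dimension is infinite, then
\[
\rho/2\ \le\ \cE_\cH(k,M)\ \le\ 10^4\,d\,\rho .
\]
The upper bound holds for every $[0,1]$-valued class of pseudo-dimension at most $d$.
\item If the Littlestone dimension is at most $\lambda$, where $1\le\lambda<\infty$, then $\cE_\cH(k,M)\le\Hb(\eta)$ whenever $\eta:=4k^{\rho-1/\lambda}\log k\le\frac12$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:tri}.
\end{proof}

The three cases separate already when the number of classifiers is halved.
\begin{itemize}
\item If $\cH$ is not PAC learnable, halving costs a constant, however large the population is.
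\item If $\cH$ is PAC learnable but not online learnable, halving costs $\Theta(1/\log k)$. More generally, the loss is proportional to the number of bits withheld. This case includes thresholds, linear classifiers, and decision trees of bounded depth on real features.
\item If $\cH$ is online learnable, or equivalently learnable with approximate differential privacy \cite{ABLMM}, halving costs at most $k^{-\Omega(1)}$.
\end{itemize}

The proof of (ii) also shows that Theorem~\ref{thm:merge} is tight in $r$ and $\epsilon$, up to the constant in the exponent, for every class of infinite Littlestone dimension. For $\epsilon<1$, such a class has at least $r^{1/\epsilon}/2$ groups of which no $r$ are $\epsilon$-mergeable. The threshold $\rho=1/\lambda$ in (iii) cannot be improved either, as the following extension of an example from \cite{FX} shows.

\begin{prop}\label{prop:field}
For every $\lambda\ge1$ and prime $q$ there is a class $\cH$ of Littlestone dimension at most $\lambda$ such that $\cE_\cH(k,M)\ge1-k^{-(\rho-1/\lambda)/2}$ for $k=q^\lambda$ and $M=k^{1-\rho}$.
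\end{prop}
\begin{proof}
See Appendix~\ref{app:field}.
\end{proof}

\section{The Exact Trade-off for Linear Labeling Functions}\label{sec:lin}

Let $\cH_d$ be the class of functions $\I[\langle w,x\rangle+w_0\ge0]$ on $\R^d$. Its VC dimension is $d+1$. Define
\[
G(z)=\int_0^z d^{-\lfloor t\rfloor}\,dt,\qquad \alpha_d(\epsilon)=\frac{1}{G\big(1/(1-\epsilon)\big)} .
\]
The function $\alpha_d$ is a continuous decreasing bijection from $(0,1)$ onto $(1-\frac1d,1)$.

\begin{thm}\label{thm:lin}
For every $d\ge1$ and $\epsilon\in(0,1)$,
\[
\lim_{k\to\infty}\frac{\log M_{\cH_d}(k,\epsilon)}{\log k}=\alpha_d(\epsilon).
\]
\end{thm}
\begin{proof}
See Appendices~\ref{app:game}--\ref{app:conv}.
\end{proof}

We look at three special cases.
\begin{itemize}
\item For thresholds ($d=1$), the splitting number is $k^{1-\epsilon+o(1)}$.
\item For $\epsilon\le\frac12$, the exponent is $1-\epsilon/(d-(d-1)\epsilon)$. Equivalently, withholding a fixed fraction $\rho\le1/(d+1)$ of the bits costs $d\rho/(1+(d-1)\rho)$ in the limit. Hence the factor $d$ in Theorem~\ref{thm:tri} is necessary.
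\item For $d\ge2$, the exponent has a corner at $\epsilon=1-1/j$ for every integer $j\ge2$, where it equals $(1-1/d)/(1-d^{-j})$. With $k^{1-1/d}$ classifiers, the worst-case loss tends to $1$, the loss of a fair coin.
\end{itemize}

\begin{rem}
The formula is the value of a game between scales. Arrange the labeling functions in a partition tree and normalize its depth to $1$. Each individual's label is settled at some level of the tree. A merging scheme may give up all levels beyond $t$, which saves all of their bits. It may also give up earlier levels, but then it saves only a fraction $1/d$ of their bits, because individuals settled later must still find their way down. Saving a fraction $1-\alpha$ therefore means giving up $(t,1]$ and a set of measure $d(t-\alpha)$ in $[0,t]$. The least favorable population makes all $t\in[\alpha,1]$ equally costly. Its density over levels is multiplied by $d$ from each interval of a geometric sequence to the next.
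\end{rem}

\subsection{Comparison with the Two-Group Taxonomy}

For two groups, nearly disjoint distributions make splitting useless \cite{WHDC}. With many groups, pairwise near-disjointness need not change the exponent at all.

\begin{prop}\label{prop:pair}
Fix $d$, $\epsilon\in(0,1)$, and $a<\alpha_d(\epsilon)$, and let $2\le r=k^{o(1)}$. For all large $k$ there are $k$ groups on $\R^{d+1}$, each labeled by a member of $\cH_d$ applied to the first $d$ coordinates, such that:
\begin{enumerate}[label=(\roman*)]
\item any two unlabeled distributions have total variation distance at least $1-1/\log k$;
\item any $r$ groups are $(1/\log k)$-mergeable;
\item more than $k^{a}$ classifiers are needed to give every group loss at most $\epsilon$.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:pair}.
\end{proof}

\section{Merging Trained Classifiers}\label{sec:prac}

So far the distributions were known and the labeling functions belonged to $\cH$. For the $0$--$1$ loss, neither assumption is needed. By the minimax principle \cite{Yao}, one can train split classifiers by any method and then merge them without looking at data.

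\begin{cor}\label{cor:free}
Let $f_1,\dots,f_k$ belong to a binary class $\cH$. There are a random assignment $\sigma:[k]\to[M]$ and random binary classifiers $g_1,\dots,g_M$, whose joint law depends only on $M$ and $f_1,\dots,f_k$, such that
\[
\Pr\big(g_{\sigma(s)}(x)\ne f_s(x)\big)\le\tfrac12\,\cE_\cH(k,M)\qquad\text{for all }s\in[k]\text{ and }x\in\cX .
\]
\end{cor}
\begin{proof}
See Appendix~\ref{app:free}.
\end{proof}

The guarantee holds for each individual. Consequently, for any sample sizes and any distributions of features and labels, merging raises the expected error rate of every group by at most $\cE_\cH(k,M)/2$. In the language of communication, every Boolean matrix with $k$ rows and VC dimension $d$ has a public-coin one-way protocol with worst-case error $\gamma$ that sends $(1-c\gamma/d)\log k+O(1)$ bits, for an absolute constant $c>0$.

\section{Conclusion and Future Work}\label{sec:conc}

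We determined how the value of a sensitive attribute depends on how much of it a model sees. The VC dimension decides whether any of its bits can be withheld cheaply. The Littlestone dimension decides whether a constant fraction can be withheld at vanishing cost. For the classes in between, which include the usual ones, the worst-case harm is proportional to the fraction withheld.

These statements concern worst-case populations. Our constants are large, and the general upper bound is informative only when $\log k$ is much larger than $d$. Two questions remain. First, what is the exact exponent for linear classifiers under the $0$--$1$ loss? Remark~\ref{rem:l1} only brackets it. Second, can the law in Corollary~\ref{cor:free} be sampled efficiently for general classes, given an oracle for empirical risk minimization?

\begin{thebibliography}{99}\small
\bibitem{ABLMM} N.~Alon, M.~Bun, R.~Livni, M.~Malliaris, and S.~Moran, ``Private and online learnability are equivalent,'' \emph{J. ACM}, 2022.
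\bibitem{AMSY} N.~Alon, S.~Moran, H.~Schefler, and A.~Yehudayoff, ``A unified characterization of private learnability via graph theory,'' arXiv:2304.03996.
\bibitem{ALWZ} R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang, ``Improved bounds for the sunflower lemma,'' \emph{Ann. of Math.}, 2021.
\bibitem{BS} S.~Barocas and A.~D. Selbst, ``Big data's disparate impact,'' \emph{Calif. Law Rev.}, 2016.
\bibitem{BNS} A.~Beimel, K.~Nissim, and U.~Stemmer, ``Characterizing the sample complexity of pure private learners,'' \emph{J. Mach. Learn. Res.}, 2019.
\bibitem{DQ} Y.~Deng and M.~Qiao, ``Collaborative learning with different labeling functions,'' in \emph{ICML}, 2024.
\bibitem{DIKL} C.~Dwork, N.~Immorlica, A.~T. Kalai, and M.~Leiserson, ``Decoupled classifiers for group-fair and efficient machine learning,'' in \emph{FAT*}, 2018.
\bibitem{FX} V.~Feldman and D.~Xiao, ``Sample complexity bounds on differentially private learning via communication complexity,'' \emph{SIAM J. Comput.}, 2015.
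\bibitem{Hau} D.~Haussler, ``Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension,'' \emph{J. Combin. Theory Ser. A}, 1995.
\bibitem{HJLOS} L.~Hu, A.~Jayant, P.~Li, P.~Okoroafor, and A.~Shetty, ``Communication complexity of universal features,'' arXiv:2610.27402.
\bibitem{JZ} R.~Jain and S.~Zhang, ``New bounds on classical and quantum one-way communication complexity,'' \emph{Theoret. Comput. Sci.}, 2009.
\bibitem{Kau} R.~Kaufman, ``On Hausdorff dimension of projections,'' \emph{Mathematika}, 1968.
\bibitem{KNRW} M.~Kearns, S.~Neel, A.~Roth, and Z.~S. Wu, ``Preventing fairness gerrymandering: Auditing and learning for subgroup fairness,'' in \emph{ICML}, 2018.
\bibitem{KNR} I.~Kremer, N.~Nisan, and D.~Ron, ``On randomized one-round communication complexity,'' \emph{Comput. Complexity}, 1999.
\bibitem{Lit} N.~Littlestone, ``Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm,'' \emph{Mach. Learn.}, 1988.
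\bibitem{MS} M.~Malliaris and S.~Shelah, ``Regularity lemmas for stable graphs,'' \emph{Trans. Amer. Math. Soc.}, 2014.
\bibitem{Mat} J.~Matou\v{s}ek, ``Efficient partition trees,'' \emph{Discrete Comput. Geom.}, 1992.
\bibitem{MNSW} P.~B. Miltersen, N.~Nisan, S.~Safra, and A.~Wigderson, ``On data structures and asymmetric communication complexity,'' \emph{J. Comput. System Sci.}, 1998.
\bibitem{SW} D.~Slepian and J.~K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, 1973.
\bibitem{ULP} B.~Ustun, Y.~Liu, and D.~Parkes, ``Fairness without harm: Decoupled classifiers with preference guarantees,'' in \emph{ICML}, 2019.
\bibitem{WHDC} H.~Wang, H.~Hsu, M.~Diaz, and F.~P. Calmon, ``To split or not to split: The impact of disparate treatment in classification,'' \emph{IEEE Trans. Inf. Theory}, 2021. arXiv:2002.04788.
\bibitem{Yao} A.~C. Yao, ``Probabilistic computations: Toward a unified measure of complexity,'' in \emph{FOCS}, 1977.
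\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:tax}}

\subsection{Proof of Theorem~\ref{thm:merge}}\label{app:merge}

We may assume that $\cH$ is binary. Otherwise, replace $P_s$ by its product with the uniform distribution on $[0,1]$, and replace $y_s$ by $\I[u<y_s(x)]$. If $\tilde h$ is a classifier for the new groups, then $h(x)=\int_0^1\tilde h(x,u)\,du$ has no larger loss on each original group, by joint convexity of the KL divergence.

All integrals below are with respect to $\sum_sP_s$, and $p_s$ is the density of $P_s$. For an integrable function $\mu\ge0$, write $|\mu|=\int\mu$ and $\mu(A)=\int_A\mu$. Let $D_{s,t}=\{x:y_s(x)\ne y_t(x)\}$. Set
\[
m=2r,\qquad \beta=4m,\qquad b=4\beta=32r\ge64,\qquad \delta=\epsilon/66 .
\]

We use Lemma~\ref{lem:hau} in the following form. For every set $T$ of groups, every $\mu$, and every $\theta\in(0,1]$, there is $T'\subseteq T$ with
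\begin{equation}\label{eq:cell}
|T'|\ge(\theta/64)^d|T|\qquad\text{and}\qquad\mu(D_{s,t})\le\theta|\mu|\quad\text{for all }s,t\in T'.
\end{equation}
Indeed, if $|\mu|>0$, take a maximal $(\theta/2)$-separated subset under $\mu/|\mu|$. It has at most $e(d+1)(4e/\theta)^d\le(64/\theta)^d$ members. Assign each group to a nearest member and keep the largest cell.

\paragraph{Step 1: setting aside the common mass.}
A \emph{state} consists of a set $T\subseteq[k]$, a finite set $I$ of positive integers, and functions $\nu_i\ge0$ for $i\in I$. With $\nu=\sum_{i\in I}\nu_i$ and $n(I)=\sum_{i\in I}2^i$, we require:
\begin{enumerate}[label=(\alph*)]
\item $|\nu_i|\le\delta b^i$ for all $i\in I$;
\item $\nu_i(D_{s,t})\le\delta b^{-i}$ for all $i\in I$ and $s,t\in T$;
\item $\int\min\{p_s,\nu\}\ge\delta\, n(I)$ for all $s\in T$;
\item $|T|\ge k\,b^{-4d(n(I)-|I|)}$.
\end{enumerate}
The choice $T=[k]$, $I=\emptyset$ is a state. In any state, $T$ is nonempty by (d), so $n(I)\le1/\delta$ by (c). Fix a state that maximizes $n(I)$. Since $b\le r^6$,
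\[
|T|\ge k\,b^{-4d/\delta}\ge k\,r^{-1584d/\epsilon}\ge r^{16}\ge m .
\]
Let $q_s=(p_s-\nu)_+$, and let $\Pr_s$ and $\E_s$ refer to a uniform $s\in T$. We claim that for every integer $l\ge1$ and every $\mu$ with $|\mu|\le\delta b^l$,
\begin{equation}\label{eq:spread}
\Pr\nolimits_s\Big(\int\min\{q_s,\mu\}\ge\delta2^l\Big)<b^{-l}.
\end{equation}

Suppose not, and let $T'$ be the set of $s\in T$ in this event. Let $j$ be the least integer with $j\ge l$ and $j\notin I$. Define
\[
I'=\big(I\setminus\{l,\dots,j-1\}\big)\cup\{j\},\qquad \nu_j=\mu+\sum_{i=l}^{j-1}\nu_i .
\]
Then $n(I')=n(I)+2^l$, and the new sum of the functions is $\nu+\mu$. We have $|\nu_j|\le\delta b^j$: this is immediate if $j=l$, and otherwise $|\nu_j|\le3\delta b^{j-1}$. Apply \eqref{eq:cell} to $T'$ and $\nu_j$ with $\theta=b^{-2j}$. This gives $T''\subseteq T'$ for which (a) and (b) hold, and
\[
|T''|\ge b^{-3dj}\,b^{-l}\,|T|\ge b^{-4dj}|T| .
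\]
Condition (c) holds because $\min\{p_s,\nu+\mu\}=\min\{p_s,\nu\}+\min\{q_s,\mu\}$. Condition (d) holds because $n(I)-|I|$ increases by $2^l-1+j-l\ge j$. We have found a state with larger $n(I)$, a contradiction. This proves \eqref{eq:spread}.

If $|\mu|\le\delta b^l$, then \eqref{eq:spread} also applies with every $j\ge l$ in place of $l$. Integrating the tail gives
\begin{equation}\label{eq:gain}
\E_s\int\min\{q_s,\mu\}\le\delta2^l+\sum_{j\ge l}\delta2^jb^{-j}\le\delta(2^l+1).
\end{equation}

\paragraph{Step 2: ranking the groups at each point.}
For $s\in T$, let $u_s(x)$ be the fraction of $t\in T$ with $q_t(x)\ge q_s(x)$. Define the \emph{rank} of $s$ at $x$ as $R_s(x)=\lfloor\log_\beta(1/u_s(x))\rfloor$. We claim that for every integer $j\ge0$,
\begin{align}
\Pr\nolimits_s\big(R_s(x)\ge j\big)&\le\beta^{-j}\quad\text{for all }x,\label{eq:rank1}\\
\E_s\int q_s\,\I[R_s\le j]&\le\delta\,2^{j+2}.\label{eq:rank2}
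\end{align}
For \eqref{eq:rank1}, if some group has rank at least $j$, take such a group $s$ with the least $q_s(x)$. All groups of rank at least $j$ are counted in $u_s(x)$, and $u_s(x)\le\beta^{-j}$.

For \eqref{eq:rank2}, let $\mu(x)=\max\{q_t(x):t\in T,\ R_t(x)\le j\}$. This is well defined, because a group minimizing $q_t(x)$ has rank $0$. At each $x$, more than a fraction $\beta^{-j-1}$ of the groups have $q_s(x)\ge\mu(x)$. Therefore
\[
\E_s\int\min\{q_s,c\mu\}\ge\beta^{-j-1}c\,|\mu|\qquad\text{for all }c\in[0,1].
\]
If $|\mu|>\delta b^{j+1}$, choose $c$ with $c|\mu|=\delta b^{j+1}$. Then \eqref{eq:gain} gives $4^{j+1}\le2^{j+1}+1$, which is false. So $|\mu|\le\delta b^{j+1}$. Since $q_s\I[R_s\le j]\le\min\{q_s,\mu\}$, inequality \eqref{eq:rank2} follows from \eqref{eq:gain}.

\paragraph{Step 3: the merged classifier.}
Let $B$ be a uniformly random $m$-subset of $T$, and let $D_B=\bigcup_{s,t\in B}D_{s,t}$. Outside $D_B$, the classifier $h_B$ outputs the common label. For any $x$, let $K(x)=\max_{t\in B}R_t(x)$, and call the first group attaining this maximum the \emph{leader}. On $D_B$, the classifier gives probability $1-\frac124^{-K(x)}$ to the leader's label.

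Let $\ell_s(x)$ be the loss of $s\in B$ at $x$. Then $\ell_s\le(2K+1)\I_{D_B}$ everywhere. Where $s$ is the leader, $\ell_s\le4^{-K}$, because $-\log(1-z)\le2z$ on $[0,\frac12]$. Since $p_s\le q_s+\nu$,
\begin{equation}\label{eq:two}
L_s(h_B)\le\int q_s\ell_s+\sum_{i\in I}\int\nu_i\ell_s .
\end{equation}

\paragraph{Step 4: bounding the loss.}
Let $s$ be a uniform member of $B$, so that $s$ is uniform in $T$. Given $s$, every other group lies in $B$ with probability $(m-1)/(|T|-1)\le m/|T|$. By \eqref{eq:rank1}, the conditional probability that another member has rank at least $j$ at $x$ is at most $\min\{1,m\beta^{-j}\}\le4^{-j}$. If $s$ is not the leader, another member has rank $K(x)\ge R_s(x)$. Hence
\[
\E[\ell_s(x)\mid s]\le4^{-R_s(x)}+\sum_{j\ge R_s(x)}(2j+1)4^{-j}\le\sum_{j\ge R_s(x)}(2j+2)4^{-j}.
\]
By \eqref{eq:rank2}, the first term of \eqref{eq:two} has expectation at most
\[
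\sum_{j\ge0}(2j+2)4^{-j}\,\delta2^{j+2}=32\delta .
\]

For the other terms, use $\ell_s\le(8i+1)\I_{D_B}+2(K-4i)_+$. Since $D_B=\bigcup_{t\in B}D_{s,t}$, condition (b) gives $\nu_i(D_B)\le m\delta b^{-i}$. By \eqref{eq:rank1} and $\beta^2\ge b$, for every $x$,
\[
2\,\E\big(K(x)-4i\big)_+\le2m\sum_{j>4i}\beta^{-j}\le\beta^{-4i}\le b^{-2i}.
\]
With (a) and $b=16m$, this yields
\[
\E\int\nu_i\ell_s\le\big((8i+1)m+1\big)\delta b^{-i}\le10\,i\,16^{-i}\delta .
\]
These bounds sum over $i\ge1$ to less than $\delta$.

Thus for some $B$ the average of $L_s(h_B)$ over $s\in B$ is at most $33\delta$. By Markov's inequality, at least $r$ of its $2r$ members have loss at most $66\delta=\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:tri}}\label{app:tri}

In each lower bound, we assign every group to its best classifier. Some classifier $h$ is then assigned a set $T$ of at least $k/M$ groups, and it suffices to bound the average loss of $h$ on $T$.

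\paragraph{Part (i).}
Take a shattered set $\{x_z:z\in\{0,1\}^k\}$. Let every $P_s$ be uniform on it, and choose $y_s\in\cH$ with $y_s(x_z)=z_s$. Let $\bar z$ be the average of $z_s$ over $s\in T$. By \eqref{eq:hb}, the average loss on $T$ is at least
\[
\E\,\Hb(\bar z)\ge4\,\E[\bar z(1-\bar z)]=1-1/|T|\ge1-M/k .
\]

\paragraph{Part (ii), lower bound.}
Take a shattered tree of depth $n=\lceil\log k\rceil$ and $k$ distinct paths $s\in\{0,1\}^n$. Let $y_s$ realize the path $s$, and let $P_s$ draw the point at a uniformly random internal node on it. Let $S$ be uniform on $T$. The $j$th point on the path depends only on $S_1,\dots,S_{j-1}$, and its label is $S_j$. So the average loss is at least
\[
\frac1n\sum_{j=1}^nH(S_j\mid S_1,\dots,S_{j-1})=\frac{\log|T|}{n}\ge\frac{\rho\log k}{\lceil\log k\rceil}\ge\frac\rho2 .
\]
Using all $2^n$ paths with $n=\lceil\epsilon^{-1}\log r\rceil-1$ gives the tightness claim made after the theorem.

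\paragraph{Part (ii), upper bound.}
Let $\epsilon=10^4d\rho$. We may assume $\epsilon<1$, so $\rho<\frac14$. Let $r=\lceil2k/M\rceil$. Since $k/M\ge2$, we have $r\le(k/M)^3=k^{3\rho}$, and hence $r^{1600d/\epsilon}\le\sqrt k$. By Theorem~\ref{thm:merge}, we can remove $\epsilon$-mergeable sets of size $r$ until fewer than $\sqrt k$ groups remain. Give each remaining group its own classifier. The total is at most $k/r+\sqrt k\le M$, because $k/r\le M/2$ and $\sqrt k\le k^{1-2\rho}=M^2/k\le M/2$.

\paragraph{Part (iii).}
We need two lemmas. The first is used again in Appendix~\ref{app:ach}.

\begin{lem}\label{lem:greedy}
Let $k\ge2$, $n_0\ge0$, and $\theta>0$. Suppose that every subset of $n>n_0$ of the $k$ groups contains an $\epsilon$-mergeable set of size at least $\theta n$. Then $n_0+\lceil\theta^{-1}\log k\rceil$ classifiers suffice for loss $\epsilon$.
\end{lem}
\begin{proof}
Remove such sets until at most $n_0$ groups remain, and split those fully. After $j$ removals at most $ke^{-\theta j}$ groups remain. This is less than $1$ for $j\ge\theta^{-1}\log k$.
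\end{proof}

\begin{lem}\label{lem:stable}
Consider $n\ge1$ groups whose labeling functions form a class of Littlestone dimension at most $\lambda$, where $\lambda\ge1$. There are a set $T$ of these groups, a measurable $c:\cX\to\{0,1\}$, and a real $D\ge1$ such that $|T|\ge Dn^{1/\lambda}$ and, at every $x$, at most $D$ distinct functions in $\{y_s:s\in T\}$ differ from $c$.
\end{lem}
\begin{proof}
Each $x$ divides the functions into two parts according to their labels. One part is empty or has Littlestone dimension at most $\lambda-1$, since otherwise a tree of depth $\lambda+1$ rooted at $x$ would be shattered. Choose $c(x)$ so that the functions differing from it form such a part. The choice can depend only on $(y_s(x))_s$, so $c$ is measurable.

If $\lambda=1$, that part has at most one function, and we take all groups and $D=1$. Let $\lambda\ge2$. If at every $x$ at most $n^{1-1/\lambda}$ groups differ from $c$, take all groups and $D=n^{1-1/\lambda}$. Otherwise, apply induction to the $n'>n^{1-1/\lambda}$ groups that differ from $c$ at one such $x$, and note that $(n')^{1/(\lambda-1)}\ge n^{1/\lambda}$.
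\end{proof}

Apply Lemma~\ref{lem:stable} to any $n\le k$ of the groups. Select each distinct function in $\{y_s:s\in T\}$ independently with probability $\eta/(2D)$. Let $g(x)=1-c(x)$ if some selected function differs from $c$ at $x$, and let $g(x)=c(x)$ otherwise.

Condition on $y_s$ being selected. Then $g(x)\ne y_s(x)$ requires another selected function that differs from $c$ at $x$, which has probability at most $\eta/2$. By Markov's inequality, $P_s(g\ne y_s)\le\eta$ with conditional probability at least $\frac12$. So some $g$ has error at most $\eta$ on at least
\[
\frac{\eta|T|}{4D}\ge\frac{\eta\, n^{1/\lambda}}4\ge\frac{\eta\,k^{1/\lambda-1}}4\,n=\frac{\log k}{M}\,n
\]
groups. On these groups the classifier $\eta+(1-2\eta)g$ has loss at most $\Hb(\eta)$. Lemma~\ref{lem:greedy} with $n_0=0$ and $\theta=(\log k)/M$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:field}}\label{app:field}

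Let $\cX=\mathbb F_q^\lambda\times\mathbb F_q$ and $y_s(a,z)=\I[\langle a,s\rangle=z]$ for $s\in\mathbb F_q^\lambda$. An online learner can predict $1$ exactly when the equation follows from the earlier positive examples. Each mistake raises the rank of the known equations, so the Littlestone dimension is at most $\lambda$.

Under $P_s$, let $a$ be uniform. Let $z=\langle a,s\rangle$ with probability $\frac12$, and otherwise let $z$ be uniform on the other values. Let $S$ be uniform on a set $T$ with $|T|\ge k^\rho$, let $Y=y_S(X)$, and let $\pi_a(z)=\Pr(\langle a,S\rangle=z)$. Given $a$, the law of $z$ is $\pi_a$ when $Y=1$ and $(1-\pi_a)/(q-1)$ when $Y=0$. By the Cauchy--Schwarz inequality, their total variation distance is
\[
\Delta_a=\frac{q}{2(q-1)}\sum_z\Big|\pi_a(z)-\frac1q\Big|\le\Big(q\sum_z\pi_a(z)^2-1\Big)^{1/2}.
\]
Two distinct vectors have the same inner product with $a$ with probability $1/q$. Hence $\E_a\sum_z\pi_a(z)^2\le1/|T|+1/q$. By \eqref{eq:hb} and Jensen's inequality,
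\[
H(Y\mid X)\ge1-\E_a\Delta_a\ge1-\sqrt{q/|T|}\ge1-k^{-(\rho-1/\lambda)/2}.
\]
This bounds the average loss on $T$ of any classifier. \qed

\section{Proofs for Section~\ref{sec:lin}}

Fix $\epsilon_0\in(0,1)$, and write $\alpha=\alpha_d(\epsilon_0)$ and $v=1-\epsilon_0$. We show that $M_{\cH_d}(k,\epsilon)\le k^{\alpha+o(1)}$ if $\epsilon>\epsilon_0$, and that $M_{\cH_d}(k,\epsilon)\ge k^{\alpha-o(1)}$ if $\epsilon<\epsilon_0$. Theorem~\ref{thm:lin} then follows from the continuity of $\alpha_d$.

\subsection{The Game between Scales}\label{app:game}

Since $\alpha>1-1/d$, we have $d(t-\alpha)\le t$ for $t\le1$. Define
\[
W(t)=v\,G^{-1}(t/\alpha),\qquad t\in[0,1].
\]
This function is increasing, convex, and piecewise linear with finitely many pieces. It satisfies $W(0)=0$ and $W(1)=1$. From $G(z)=z$ on $[0,1]$ and $G(z+1)=1+G(z)/d$, we obtain
\begin{equation}\label{eq:W}
W(t)-W\big(d(t-\alpha)_+\big)=v\min\{1,t/\alpha\}.
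\end{equation}

\begin{lem}\label{lem:game}
If $F:[0,1]\to\R$ is convex with $F(0)=0$ and $F(1)=1$, then $F(\theta)-F(d(\theta-\alpha))\ge v$ for some $\theta\in[\alpha,1]$.
\end{lem}
\begin{proof}
Let $u_j=\alpha G(j)$ and $m=\lfloor1/v\rfloor$. Then $u_0=0$, $u_m\le1<u_{m+1}$, and $d(u_{j+1}-\alpha)=u_j$. Also, $W(u_j)=jv$ for $j\le m$, and $W$ is linear between these points.

Suppose the conclusion fails. By induction, $F(u_j)\le jv$ for $j\le m$. By convexity, $F\le W$ on $[0,u_m]$. Since $d(1-\alpha)<u_m$, identity \eqref{eq:W} gives
\[
1=F(1)<v+F(d(1-\alpha))\le v+W(d(1-\alpha))=1,
\]
a contradiction.
\end{proof}

\subsection{Proof of the Upper Bound}\label{app:ach}

Let $\epsilon>\epsilon_0$. Fix an integer $J\ge1$, and fix $\eta\in(0,\frac12)$ with $\epsilon_0+2\eta+2\eta\log(1/\eta)\le\epsilon$. We show that, for all large $n$, any $n$ groups contain an $\epsilon$-mergeable set of size at least $n^{1-\alpha-3/J}$. Lemma~\ref{lem:greedy} with $\theta=k^{-\alpha-3/J}$ then gives $M_{\cH_d}(k,\epsilon)\le k^{\alpha+3/J}\log k+O(1)$. This suffices because $J$ is arbitrary.

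\paragraph{Step 1: a tree of groups.}
Represent each labeling function by a nonzero vector $(w,w_0)\in\R^{d+1}$. At least $n/(2d+2)$ of these vectors are nonzero in the same coordinate, with the same sign. After positive rescaling, that coordinate is constant, so the vectors become points of $\R^d$. Each $x$ labels these points by a halfspace or by a constant. There are finitely many nonconstant labelings, and each is realized by a hyperplane that misses all the points. We may therefore perturb the points to make them distinct while keeping every such labeling realized.

Let $b=\lfloor\frac12(n/(4d+4))^{1/J}\rfloor$ and keep $2(2b)^J$ of the points. Given a set of $N=2(2b)^j$ points with $j\ge1$, apply Lemma~\ref{lem:mat} with $\sigma=N/(2b)$. There are more than $b$ classes. Keep $b$ of them, keep $\sigma$ points in each, and recurse. Finally, keep one point from each remaining pair. We obtain a complete $b$-ary tree of depth $J$ whose leaves are distinct groups.

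Call a node \emph{mixed} at $x$ if the groups below it do not all give $x$ the same label. At every $x$, every node has at most $2C_db^{1-1/d}$ mixed children. For a leaf $s$, let $\tau_s(x)$ be the least $j\in[J]$ such that the node at depth $j$ on the path to $s$ is not mixed. It exists because leaves are never mixed.

\paragraph{Step 2: choosing which levels to serve.}
Fix a leaf $s$ and let $\pi_j=P_s(\tau_s=j)$. Let $F(i/J)$ be the sum of the $i$ smallest numbers among $\pi_1,\dots,\pi_J$, and interpolate linearly. Then $F$ is convex and nondecreasing. Take $\theta$ from Lemma~\ref{lem:game} and set
\[
t=\lceil\theta J\rceil,\qquad w=\lfloor d(\theta-\alpha)J\rfloor\le t .
\]
Let $K$ consist of $w$ levels in $[t]$ with the smallest $\pi_j$, and let $U=[t]\setminus K$. The $i$th smallest of $\pi_1,\dots,\pi_t$ is at least the $i$th smallest of $\pi_1,\dots,\pi_J$. Hence
\begin{equation}\label{eq:levels}
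P_s(\tau_s\in U)\ge F(t/J)-F(w/J)\ge v,\qquad \frac{|K|}d+J-t\ge(1-\alpha)J-2 .
\end{equation}
There are at most $2^{J+1}$ pairs $(t,K)$. Fix a pair that is chosen by at least a fraction $2^{-J-1}$ of the leaves, and call those leaves \emph{eligible}.

\paragraph{Step 3: the merged classifier.}
Let $m=\lfloor\eta\,b^{1/d}/(2C_dJ)\rfloor$, which lies in $[1,b]$ for large $n$. Independently at each node of depth $j-1$, keep a uniformly random set of children. Its size is $1$ if $j\in U$, is $m$ if $j\in K$, and is $b$ if $j>t$. Let $B$ be the set of leaves whose entire path is kept. All leaves lie in $B$ with the same probability. By \eqref{eq:levels},
\[
|B|=m^{|K|}b^{J-t}\ge c\,n^{1-\alpha-2/J},
\]
where $c>0$ does not depend on $n$.

On input $x$, the classifier $h_B$ walks down from the root. At a node of depth $j-1$ it applies the first rule that fits:
\begin{itemize}
\item if the node is not mixed, stop and give probability $1-\eta$ to its common label;
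\item if $j\in U$, move to the kept child;
\item if $j\in K$ and exactly one kept child is mixed, move to that child;
\item otherwise, stop and output $\frac12$.
\end{itemize}

Condition on $s\in B$ for an eligible leaf $s$. Call $x$ \emph{bad} if, for some $j\in K$, the depth-$j$ node on the path to $s$ has a sibling that is both kept and mixed at $x$. For each $x$, the conditional probability of this event is at most
\[
J\cdot2C_db^{1-1/d}\cdot\frac{m-1}{b-1}\le\eta .
\]
By Markov's inequality, the bad points have $P_s$-mass at most $2\eta$ with conditional probability at least $\frac12$.

If $x$ is not bad, the walk never leaves the path to $s$, so the loss at $x$ is at most $1$. If in addition $\tau_s(x)\in U$, the walk reaches a node on this path that is not mixed, and the loss is $-\log(1-\eta)\le2\eta$. At bad points the loss is at most $\log(1/\eta)$. Thus, by \eqref{eq:levels}, with conditional probability at least $\frac12$,
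\[
L_s(h_B)\le(1-v)+2\eta+2\eta\log(1/\eta)\le\epsilon .
\]
The expected number of groups with loss at most $\epsilon$ is therefore at least $2^{-J-2}|B|$. This exceeds $n^{1-\alpha-3/J}$ for large $n$. \qed

\subsection{Proof of the Lower Bound}\label{app:conv}

Let $\epsilon<\epsilon_0$ and $n=\lfloor(\log k)/d\rfloor$. Implied constants depend only on $d$ and $\epsilon_0$.

\paragraph{Step 1: the population.}
There is one group for each $s$ in the grid $\Gamma=\{0,2^{-n},\dots,1-2^{-n}\}^d$, with labeling function $y_s(x)=\I[\langle s,x\rangle\ge1]$. Any further groups are copies of these. Let
\[
\omega_j=W(j/n)-W((j-1)/n),\qquad j\in[n].
\]
These weights sum to $1$, are nondecreasing in $j$, and are $O(1/n)$.

To sample from $P_s$, draw $A$ uniformly from $[0,1/d]^d$ and, independently, draw a level $j$ with probability $\omega_j$. Let $Z_i=\lfloor2^i\langle A,s\rangle\rfloor\bmod2$ be the binary digits of $\langle A,s\rangle\in[0,1)$. Output
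\[
X=\frac{A}{\sum_{i<j}Z_i2^{-i}+2^{-j}} .
\]
Then $y_s(X)=Z_j$, and $X$ is a function of $j$, $A$, and $Z_{<j}$.

With at most $2^{\alpha dn}$ classifiers, some classifier $h$ is assigned a set $T\subseteq\Gamma$ with $|T|\ge2^{(1-\alpha)dn}$. We show that $h$ has loss at least $\epsilon_0-O(\log n/n)$ on some group in $T$. It follows that $M_{\cH_d}(k,\epsilon)>2^{\alpha dn}\ge2^{-d}k^\alpha$ for large $k$.

\paragraph{Step 2: a critical scale.}
For $s\in T$ and $0\le l\le n$, let $N_l(s)$ be the number of $s'\in T$ with $\|s-s'\|_\infty\le2^{-l}$. By the pigeonhole principle, there are $t\in\{0,\dots,n\}$ and $T'\subseteq T$ with $|T'|\ge|T|/(n+1)$ such that
\begin{equation}\label{eq:crit}
2^lN_l(s)\le2^tN_t(s)\qquad\text{for all }s\in T'\text{ and }0\le l\le n .
\end{equation}
Let $S$ be uniform on $T'$ and independent of $A$, and let $Z_i$ now denote the digits of $\langle A,S\rangle$. Define
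\[
c_j=H(Z_j\mid A,Z_{<j})\in[0,1],\qquad \xi=\E\log\frac{|T'|}{N_t(S)} .
\]
The average loss of $h$ on $T'$ is at least $\sum_j\omega_jc_j$. We prove three estimates:
\begin{align}
\textstyle\sum_{j\le n}c_j&\ge\xi+n-t-O(\log n),\label{eq:e1}\\
\textstyle\sum_{j\le t}c_j&\le\xi+O(\log n),\label{eq:e2}\\
\xi&\ge d(t-\alpha n)-O(\log n).\label{eq:e3}
\end{align}

For \eqref{eq:e1}, let $C(s,A)$ be the number of $s'\in T'$ such that $\langle A,s'\rangle$ and $\langle A,s\rangle$ have the same first $n$ digits. Then
\[
\sum_{j\le n}c_j=H(Z_{\le n}\mid A)=\E\log\frac{|T'|}{C(S,A)} .
\]
Suppose $2^{-l-1}<\|s-s'\|_\infty\le2^{-l}$. Condition on all coordinates of $A$ except one where this norm is attained. This shows that $|\langle A,s-s'\rangle|<2^{-n}$ has probability at most $4d\,2^{l-n}$. By \eqref{eq:crit},
\[
\E_A\,C(s,A)\le N_n(s)+\sum_{l<n}4d\,2^{l-n}N_l(s)\le4d(n+1)2^{t-n}N_t(s).
\]
Jensen's inequality now gives \eqref{eq:e1}.

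For \eqref{eq:e2}, let $Q$ be the half-open dyadic cube of side $2^{-t}$ that contains $S$. Given $A$ and $Q$, the number $\langle A,S\rangle$ lies in an interval of length at most $2^{-t}$, so $Z_{\le t}$ takes at most two values. Hence $\sum_{j\le t}c_j\le H(Q)+1$. Let $3Q$ be the union of $Q$ and its neighboring cubes. Since $N_t(S)\le|T\cap3Q|$, Jensen's inequality gives
\[
H(Q)-\xi=\E\log\frac{N_t(S)}{|T'\cap Q|}\le\log\sum_{Q}\frac{|T\cap3Q|}{|T'|}\le\log\big(3^d(n+1)\big).
\]

Finally, \eqref{eq:e3} follows from $N_t(s)\le3^d2^{d(n-t)}$ and $|T'|\ge2^{(1-\alpha)dn}/(n+1)$.

\paragraph{Step 3: summing over levels.}
Let $w=\lfloor d(t-\alpha n)_+\rfloor\le t$. Subtracting \eqref{eq:e2} from \eqref{eq:e1} gives
\[
\sum_{j>t}(1-c_j)=O(\log n).
\]
Combining \eqref{eq:e1} and \eqref{eq:e3} with $0\le c_j\le1$ gives
\[
\sum_{j\le t}(1-c_j)\le t-w+O(\log n).
\]
The weights $\omega_j$ are nondecreasing and $O(1/n)$. Under these two constraints, the weighted sum is therefore largest when the levels $w+1,\dots,t$ are used in full. By \eqref{eq:W},
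\[
\sum_{j=1}^n\omega_j(1-c_j)\le W(t/n)-W(w/n)+O\Big(\frac{\log n}n\Big)\le v+O\Big(\frac{\log n}n\Big).
\]
Thus $\sum_j\omega_jc_j\ge\epsilon_0-O(\log n/n)$. \qed

\subsection{Proof of Proposition~\ref{prop:pair}}\label{app:pair}

Choose $\epsilon_0>\epsilon$ with $\alpha=\alpha_d(\epsilon_0)>a$, and take the $k$ groups of Appendix~\ref{app:conv}. Let $\eta=1/(r\log k)$, and let $\Pi$ be the law of $k$ independent Bernoulli$(\eta)$ bits $V=(V_1,\dots,V_k)$. In group $s$, append to $X$ an independent tag with law $\Pi_s=\Pi(\cdot\mid V_s=1)$, encoded as a real number.

For $s\ne s'$, the overlap $\sum_V\min\{\Pi_s(V),\Pi_{s'}(V)\}$ equals $\eta$. This gives (i).

For a set of $r$ groups, output $y_s(x)$ if $s$ is the only member with $V_s=1$, and output $\frac12$ otherwise. Each member has loss at most $r\eta$. This gives (ii).

For (iii), repeat the argument of Appendix~\ref{app:conv}. The loss at level $j$ is now at least $c_j-I(Z_j;V\mid A,Z_{<j})$. Since $\Pi_s\le\Pi/\eta$, the chain rule gives
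\[
\sum_jI(Z_j;V\mid A,Z_{<j})=I(Z_{\le n};V\mid A)\le I(S;V)\le\log(1/\eta)=o(n).
\]
The weights are $O(1/n)$, so the lower bound on the loss decreases by $o(1)$. Hence more than $2^{-d}k^\alpha\ge k^a$ classifiers are still needed for large $k$. \qed

\section{Proof of Corollary~\ref{cor:free}}\label{app:free}

The vector $(f_1(x),\dots,f_k(x))$ takes finitely many values. Let $\cX_0$ contain one point for each value. Consider the finite zero-sum game in which one player picks $(s,x)\in[k]\times\cX_0$, the other picks $\sigma$ and $g_1,\dots,g_M:\cX_0\to\{0,1\}$, and the first player receives $\I[g_{\sigma(s)}(x)\ne f_s(x)]$.

Let $(S,X)$ follow any mixed strategy of the first player, and let $Y=f_S(X)$. Take $P_s$ to be the law of $X$ given $S=s$, chosen arbitrarily if $s$ has probability zero. For every $\gamma>0$, the definition of $\cE_\cH$ provides $M$ classifiers and an assignment $\sigma$ with all losses at most $\cE_\cH(k,M)+\gamma$. Hence
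\[
H\big(Y\mid\sigma(S),X\big)\le\cE_\cH(k,M)+\gamma .
\]
By \eqref{eq:hb}, the Bayes predictor of $Y$ from $(\sigma(S),X)$ errs with probability at most half of this. So the value of the game is at most $\cE_\cH(k,M)/2$. By the minimax theorem, the second player has a mixed strategy that achieves this bound against every $(s,x)$. Extend each $g_i$ to $\cX$ by giving every point the value at its representative in $\cX_0$. \qed

\end{document}
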